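# Basin of Attraction and Failure Probability of Continuous-Time Stochastic Model Predictive Control with Long Control Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of the stochastic model predictive control (SMPC) scheme of Lü, Ma and Zuazua when the control horizon $\tau$ is long. The scheme steers a nonlinear stochastic differential equation (SDE) by means of its linearization, which is driven by the same Brownian motion and reset to the true state every $\tau$ time units. We assume that the coefficients are $C^2$, that the linearization is stabilizable, and that the gain tends to a fixed algebraic Riccati gain as $\tau\to\infty$.

For initial states of size $e^{-s\tau}$, we bound the exponential rate of the probability that the closed loop leaves a small fixed ball or does not converge. Under a generic algebraic nondegeneracy condition, we prove a matching lower bound. The rate is given by a series of open-loop and closed-loop moment Lyapunov exponents at successively halved orders, and it need not be convex in $s$.

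Under the same condition, the basin of attraction at any fixed confidence level has radius $e^{-(\gamma^++o(1))\tau}$, where $\gamma$ is the almost sure Lyapunov exponent of the uncontrolled linearization. If $\gamma<0$, the basin does not shrink as $\tau\to\infty$, even when the uncontrolled system is mean-square unstable.

## 1 Introduction

*Model predictive control* (MPC) measures the state, optimizes over a prediction horizon $T$, and applies the result for a control horizon $\tau$ before measuring again [13]. When measurements are expensive, one wants $\tau$ to be large. Modeling errors then have time to grow, and the set of initial states that the controller can handle may shrink. For deterministic systems, the interplay between modeling error and $\tau$ is studied in [11, 17].

For SDEs, Lü, Ma and Zuazua [10] introduced an SMPC scheme whose prediction model is the linearization at the origin. Their local theorem states mean-square stability for initial states of size up to order $1/\tau$. They also conjecture that noise can have a stabilizing effect on SMPC. Qiu and Liu [12] added measurement noise to this scheme and proved an upper bound on the probability of leaving a ball. The radius that they certify decays exponentially in $\tau$ for every system, at a rate built from norms of the coefficients. Both local theorems give sufficient conditions only.

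Related results concern controls that are held constant between samples. Sun et al. [16] prove stabilization with high probability under fast sampling, and show by examples that probability one is unattainable in general. Wen et al. [18] find exact sampling thresholds for a scalar linear equation. For a fixed nondegenerate SDE without sampling, the probability of escape from a stable equilibrium behaves like a power of the initial distance. The power is the *stability index* of Baxendale [3] and Arnold and Khasminskii [2], the positive zero of the moment Lyapunov exponent [1]. Basins of attraction with a prescribed confidence level are considered in [8].

This paper determines how the local stability of the scheme of [10] depends on a long control horizon. We assume $C^2$ coefficients, a stabilizable linearization, and convergence of the gain to the algebraic Riccati gain. No growth condition is needed. Our contributions are as follows.

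1. We find the exact exponential rate $J(s)$ of the failure probability from initial states of size $e^{-s\tau}$ (Theorem 2.1). The upper bound needs no further hypothesis. The lower bound holds in every dimension, for every system that satisfies an explicit generic nondegeneracy condition.
2. Under that condition, we prove a zero–one law at the radius $e^{-\gamma\tau}$ when $\gamma>0$ (Theorem 2.2). The exponent is independent of the control matrices, the cost weights and the size of the nonlinearity. In particular, no radius that is polynomial in $1/\tau$ can be guaranteed.
3. When $\gamma<0$, we prove a power-law bound on the failure probability that is uniform over all large $\tau$. Under nondegeneracy, its range of exponents is optimal up to the endpoint (Theorem 2.3). This establishes one form of the stabilizing effect of noise anticipated in [10].

To our knowledge, these are the first lower bounds on the dependence of this scheme's local stability on $\tau$. They come from a mechanism that is absent from the theory of the stability index. The prediction error is quadratic in the sampled state and is amplified by the *uncontrolled* dynamics. The next measurement turns it into the new sampled state, which is then squared again.

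Section 2 describes the scheme and states the results. Section 3 collects preliminary estimates, and Section 4 discusses open problems. The main proofs and those of the technical lemmas are in the Appendix.

We use the following notation. The process $W$ is a one-dimensional Brownian motion. Linear maps carry the spectral norm. The space $\mathbb S^n$ of symmetric matrices, when used as a state space, carries the Frobenius norm, so that $|xx^\top|=|x|^2$. Product spaces are Euclidean. We write $a^+=\max\{a,0\}$, and $K$ denotes constants independent of $\tau$ and of the initial state. For a convex $\varphi:[0,\infty)\to\mathbb R$ with $\varphi(0)=0$, we set
$$\varphi^*(s)=\sup_{p\ge0}\,[ps-\varphi(p)].$$
This function is nonnegative, nondecreasing and lower semicontinuous.

## 2 Formulation of the problem and main results

### 2.1 The SMPC scheme

The control system is
$$dY=b(Y,u)\,dt+\sigma(Y,u)\,dW,\qquad Y(0)=x. \tag{2.1}$$

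**Assumption 1.** The maps $b,\sigma:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ are $C^2$ and vanish at the origin. Let $(A,B)$ and $(C,D)$ be their Jacobians there. The plant model
$$dX=(AX+Bu)\,dt+(CX+Du)\,dW \tag{2.2}$$
is $L^2$-stabilizable.

Fix positive definite weights $Q,R$ and a terminal cost $G\ge0$. Put $\mathcal K(P)=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC)$ and consider
$$\dot\Sigma=\Sigma A+A^\top\Sigma+C^\top\Sigma C+Q-\mathcal K(\Sigma)^\top(R+D^\top\Sigma D)\mathcal K(\Sigma),\qquad\Sigma(0)=G.$$
This equation has a unique positive definite equilibrium $P_\infty$, and $\Sigma(t)\to P_\infty$. The gain $\Theta_\infty=\mathcal K(P_\infty)$ makes (2.2) mean-square exponentially stable. For these facts see [15] and [10, Section 3]. We write
$$\mathcal A=A+B\Theta_\infty,\qquad\mathcal C=C+D\Theta_\infty.$$

Let $T\ge\tau$ and $\Theta(t)=\mathcal K(\Sigma(T-t))$. On the *period* $[k\tau,(k+1)\tau]$, the scheme applies to both (2.1) and (2.2) the control
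$$u(t)=\Theta(t-k\tau)X(t),\qquad X(k\tau)=Y_k:=Y(k\tau).$$
Values at the end of a period are understood before the next reset. The parameters $T$ and $G$ enter our analysis only through
$$\eta=\sup_{0\le t\le\tau}|\Theta(t)-\Theta_\infty|.$$

**Convention.** In every limit $\tau\to\infty$, the system and $Q,R$ are fixed and $\eta\to0$. This covers $G=P_\infty$ with any $T\ge\tau$, and any fixed $G$ with $T-\tau\to\infty$.

For $r>0$, the *failure probability* is
$$\pi_r(x)=1-\mathbb P\big(|Y(t)|<r\text{ and }|X(t)|<r\text{ for all }t\ge0,\ \text{ and }Y(t)\to0\big).$$
Explosion counts as failure. For $\beta\in(0,1)$, the *basin radius* is
$$\mathfrak r_\tau(r,\beta)=\sup\{\rho\ge0:\ \pi_r(x)\le\beta\text{ whenever }|x|\le\rho\}.$$

### 2.2 Statements of the main results

Let $\Phi_o$ and $\Phi_c$ be the open-loop and closed-loop flows:
$$d\Phi_o=A\Phi_o\,dt+C\Phi_o\,dW,\qquad d\Phi_c=\mathcal A\Phi_c\,dt+\mathcal C\Phi_c\,dW,\qquad\Phi_o(0)=\Phi_c(0)=I.$$
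Their moment Lyapunov exponents, for $p\ge0$, and the almost sure open-loop exponent are
$$\Lambda_{o}(p)=\lim_{t\to\infty}\frac{\log\mathbb E|\Phi_{o}(t)|^p}t,\quad\Lambda_{c}(p)=\lim_{t\to\infty}\frac{\log\mathbb E|\Phi_{c}(t)|^p}t,\quad\gamma=\lim_{t\to\infty}\frac{\log|\Phi_o(t)|}t.$$
Define
$$h(p)=\max\{\Lambda_c(p),\Lambda_o(p/2)\},\qquad H=h^+,\qquad S(p)=\sum_{k=0}^\infty H(2^{-k}p),$$
and
$$J(s)=\min_{j=0,1,2,\dots}J_j(s),\qquad J_j(s)=\sup_{p\ge0}\big[ps-j\Lambda_c(p)-S(p)\big]. \tag{2.3}$$

Lower bounds require a nondegeneracy condition, since a linear system has no prediction error at all. Define linear maps $F_b,F_\sigma:\mathbb S^n\to\mathbb R^n$ by
$$b(x,\Theta_\infty x)=\mathcal Ax+F_b(xx^\top)+o(|x|^2),\qquad\sigma(x,\Theta_\infty x)=\mathcal Cx+F_\sigma(xx^\top)+o(|x|^2).$$
On $\mathbb V=\mathbb R^n\times\mathbb S^n\times\mathbb R^n$, set
$$\begin{aligned}\mathbf A(x,\Xi,z)&=(\mathcal Ax,\ \mathcal A\Xi+\Xi\mathcal A^\top+\mathcal C\Xi\mathcal C^\top,\ Az+F_b\Xi),\\ \mathbf C(x,\Xi,z)&=(\mathcal Cx,\ \mathcal C\Xi+\Xi\mathcal C^\top,\ Cz+F_\sigma\Xi).\end{aligned}$$
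To leading order, these are the coefficients of $(X,XX^\top,Y-X)$, as in Carleman linearization [5]. Both belong to the algebra $\mathfrak T$ of all operators on $\mathbb V$ with block pattern
$$\begin{pmatrix}*&0&0\\0&*&0\\0&*&*\end{pmatrix}.$$

**Assumption 2.** The traces of $C$ and $\mathcal C$ are nonzero. The operators $I,\ \mathbf C,\ [\mathbf A,\mathbf C],\ [\mathbf A,[\mathbf A,\mathbf C]],\dots$ generate $\mathfrak T$ as an associative algebra.

**Proposition 2.1.** *Let $c_i$ and $d_i$ be the eigenvalues of $\mathcal C$ and $C$. Assumption 2 holds if both traces are nonzero and:*

- *the numbers $c_i$, $c_i+c_k$ $(i\le k)$ and $d_i$ are pairwise distinct;*
- *$\mathcal A$ and $A$ have no zero off-diagonal entry in eigenbases of $\mathcal C$ and $C$, respectively;*
- *$F_b\ne0$ and $F_\sigma=0$.*

*For all $n,m\ge1$, Assumption 2 fails only on a proper algebraic subset of the space of all tuples $(A,B,C,D,\Theta_\infty,F_b,F_\sigma)$. For every $n$, there are systems and weights that satisfy Assumptions 1 and 2.*

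#### 2.2.1 The rate of failure

**Theorem 2.1 (Failure rate).** *Let Assumption 1 hold.*

*(i) For all $r,s>0$,*
$$\limsup_{\tau\to\infty}\frac1\tau\log\sup_{|x|\le e^{-s\tau}}\pi_r(x)\le-J(s).$$

*(ii) Let Assumption 2 also hold. Then $J$ is finite, and there is $r_0>0$ such that for $0<r\le r_0$ and $s>0$, uniformly over $|x|=e^{-s\tau}$,*
$$\lim_{\tau\to\infty}\frac1\tau\log\pi_r(x)=\lim_{\tau\to\infty}\frac1\tau\log\mathbb P\big(|Y(t)|\ge r\text{ for some }t\big)=-J(s).$$

#### 2.2.2 The basin of attraction

**Theorem 2.2 (Sharp radius).** *Let Assumption 1 hold.*

*(i) For $s>0$, we have $J(s)>0$ if and only if $s>\gamma$.*

*(ii) Let Assumption 2 also hold. There is $r_0>0$ such that for $0<r\le r_0$,*
$$\lim_{\tau\to\infty}\ \inf_{|x|\ge e^{-s\tau}}\pi_r(x)=1\qquad\text{whenever }0<s<\gamma, \tag{2.4}$$
*and, whatever the sign of $\gamma$,*
$$\lim_{\tau\to\infty}\frac1\tau\log\mathfrak r_\tau(r,\beta)=-\gamma^+\qquad\text{for every }\beta\in(0,1). \tag{2.5}$$

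#### 2.2.3 Stabilization by noise

**Theorem 2.3 (Uniform stability).** *Let Assumption 1 hold and let $\gamma<0$. Then $p_*=\sup\{p>0:h(p)<0\}$ is positive. For $0<p<p_*$ and $r>0$, there are $K,\tau_0,\eta_0>0$ such that*
$$\pi_r(x)\le K|x|^p\qquad\text{for all }x\in\mathbb R^n,\ \tau\ge\tau_0,\ \eta\le\eta_0. \tag{2.6}$$
*If Assumption 2 also holds and $r$ is small, then (2.6) is false for every $p>p_*$.*

Thus $p_*$ is the smaller of the closed-loop stability index and *twice* the open-loop index.

**Example 2.1.** For $A<2$, consider
$$dY=(AY+3u+Y^2)\,dt+(Y+2u)\,dW,\qquad Q=4-2A,\quad R=G=1.$$
Then $P_\infty=1$, $\Theta\equiv-1$, $C=1$ and $\mathcal C=-1$. Proposition 2.1 applies.

Take $A=3/2$. Then $\Lambda_o(p)=p+p^2/2$ and $\Lambda_c(p)=p^2/2-2p$. The open-loop flow grows like $e^{2t}$ in $L^2$, but $\gamma=1$, so the basin radius is $e^{-\tau+o(\tau)}$. For $p\le20/3$ we have $S(p)=p+p^2/6$. For $1\le s\le29/9$ all maximizers in (2.3) lie in this range, and
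$$J_j(s)=\frac{3(s-1+2j)^2}{2(1+3j)},\qquad J(s)=\begin{cases}\frac32(s-1)^2,&1\le s\le3,\\[2pt]\frac38(s+1)^2,&3\le s\le\frac{29}9.\end{cases}$$
The slope of $J$ drops from $6$ to $3$ at $s=3$. Hence $J$ is not convex.

Now take $A=1/4$. The uncontrolled linearization is unstable without noise, and mean-square unstable with it. Nevertheless $\gamma=-1/4$, and (2.6) holds for every $p<p_*=1$.

**Remark 2.1.** The proof of [10, Theorem 2.3] concludes that a trajectory starting in a ball of radius of order $1/\tau$ almost surely never leaves it. Example 2.1 satisfies the hypotheses of that theorem, and Theorem 2.1(ii) shows that this conclusion is false. In that proof, the dissipative term in Itô's formula carries the indicator that the process has not yet been stopped, and this indicator is later dropped. From [10] we use only the Riccati facts recalled in Section 2.1.

### 2.3 Main ideas for the proofs of Theorems 2.1–2.3

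At the end of a period, $Y$ is the sum of the prediction and the prediction error. If the prediction dominates, a moment of order $p$ is multiplied by about $e^{\Lambda_c(p)\tau}$. If the error dominates, a moment of order $p$ controls one of order $p/2$, with a factor of about $e^{H(p)\tau}$. Summing over all sequences of these alternatives gives the upper bound. A convexity argument shows that periods of the first kind are best placed at the beginning. Their number is the integer $j$ in (2.3).

For the lower bound, subgradients at the optimal $p$ tell us how long, and how fast, the prediction and the error should grow in each period. We realize this schedule on time blocks of fixed length. The difficulty is that one Brownian motion drives everything, so the state may point in an unfavorable direction or cancel against the forcing. Assumption 2 yields an anti-concentration estimate that removes both problems at a fixed cost per block.

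## 3 Preliminary results

Assumption 1 is in force from now on. Lemmas not proved here are proved in Section 5.2.

### 3.1 Moment Lyapunov exponents and the function $J$

By subadditivity,
$$\Lambda_o(p)=\inf_{t>0}t^{-1}\log\mathbb E|\Phi_o(t)|^p,\qquad\gamma=\inf_{t>0}t^{-1}\mathbb E\log|\Phi_o(t)|. \tag{3.1}$$
The function $\Lambda_o$ is finite and convex, with $\Lambda_o(0)=0$. Exchanging the infima over $p$ and $t$ in $\inf_{p>0}\Lambda_o(p)/p$ gives $\Lambda_o'(0+)=\gamma$; compare [1]. Since $|\Phi_o|^n\ge\det\Phi_o$, Liouville's formula gives
$$\Lambda_o(p)\ge\frac pn\operatorname{Tr}\Big(A-\frac12C^2\Big)+\frac{p^2}{2n^2}(\operatorname{Tr}C)^2. \tag{3.2}$$
The analogous facts hold for $\Lambda_c$. Moreover,
$$\Lambda_c(p)\le\tfrac p2\Lambda_c(2)<0\qquad(0<p\le2). \tag{3.3}$$

Since $0\le H(2^{-k}p)\le2^{-k}H(p)$, the function $S$ is finite and convex. The function $H$ is locally Lipschitz on $[0,\infty)$, so one-sided derivatives of $S$ can be computed termwise. Taking $p=2$ shows that $J_j(s)\to\infty$ as $j\to\infty$, uniformly in $s\ge0$. Therefore the minimum in (2.3) is attained, and $J$ is lower semicontinuous.

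**Lemma 3.1.** *For $s>0$ and nonnegative integers $j_0,\dots,j_{\nu-1}$,*
$$\sup_{p\ge0}\Big[ps-\sum_{i<\nu}j_i\Lambda_c(2^{-i}p)-S(p)\Big]\ge J(s).$$

**Lemma 3.2.** *Under Assumption 2, the functions $\Lambda_c^*,\Lambda_o^*,J_j$ are finite. Given $s,\delta>0$, there are integers $j,\nu\ge0$, real numbers $a,a_k,a_k'$, and weights $\alpha_k,\alpha_k'\ge0$ $(0\le k\le\nu)$ with the following properties. We have $\alpha_k+\alpha_k'=1$ for $k<\nu$ and $\alpha_\nu+\alpha_\nu'\le1$, and*
$$ja+\sum_{k=0}^\nu2^{-k}\Big(\alpha_ka_k+\frac12\alpha_k'a_k'\Big)>s, \tag{3.4}$$
$$j\Lambda_c^*(a)+\sum_{k=0}^\nu\big(\alpha_k\Lambda_c^*(a_k)+\alpha_k'\Lambda_o^*(a_k')\big)\le J(s)+\delta. \tag{3.5}$$

### 3.2 Estimates over one period

Let $\Phi$ be the flow of a linear SDE with constant coefficients $(\mathsf A,\mathsf C)$. We call $V$ a *$\delta$-perturbation of $\Phi$* on a stochastic interval if, on that interval,
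$$dV=(\mathsf AV+e_1)\,dt+(\mathsf CV+e_2)\,dW,\qquad|e_1|+|e_2|\le\delta|V|,$$
with $e_1,e_2$ progressively measurable.

**Lemma 3.3.** *Let $V$ be a $\delta$-perturbation of $\Phi$ on $[0,\vartheta]$, where $\vartheta$ is a bounded stopping time, $\delta\le1$, and $V(0)=v\ne0$.*

*(i) Let $p\ne0$ and $\lambda$ be real. Suppose that $\sup_{|w|=1}\mathbb E|\Phi(l)w|^p\le\frac12e^{\lambda l}$ for some $l>0$. There are $K,\delta_0>0$, independent of $V$ and $\vartheta$, such that for $\delta\le\delta_0$,*
$$\mathbb E\big[e^{-\lambda\vartheta}|V(\vartheta)|^p\big]\le K|v|^p.$$

*(ii) For each $L>0$, we have $\mathbb E\sup_{t\le L\wedge\vartheta}|V(t)-\Phi(t)v|^2\le K_L\delta^2|v|^2$.*

Put
$$Z=Y-X,\qquad N=|X|+|Z|,\qquad U=(XX^\top,Z).$$
Note that $|U|\le|X|^2+|Z|\le N$ when $N\le1$. Let $f=b-AY-Bu$ and $g=\sigma-CY-Du$ be the nonlinear remainders. Within a period,
$$dZ=\big(AZ+f(X+Z,\Theta X)\big)dt+\big(CZ+g(X+Z,\Theta X)\big)dW.$$
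For $N,\eta\le1$, Taylor's formula gives $|f|+|g|\le KN^2$ and
$$|f(X+Z,\Theta X)-F_b(XX^\top)|\le K(N+\eta)|U|+o(|X|^2),$$
and likewise for $g$ and $F_\sigma$.

Let $\mathbf\Phi=\Phi_c\oplus\Psi$ be the flow of $(\mathbf A,\mathbf C)$. Here $\Psi$ acts on $\mathbb S^n\times\mathbb R^n$, and $\Psi(t)(0,z)=(0,\Phi_o(t)z)$. The estimates above give the following property.

**(P)** For each $\delta>0$, as long as $N$ and $\eta$ are small enough, the processes $X$, $(X,Z)$ and $U$ are $\delta$-perturbations of $\Phi_c$, $\Phi_c\oplus\Phi_o$ and $\Psi$, respectively. For $X$, only $\eta$ needs to be small.

For upper bounds we rescale the error. Given $\rho\in(0,1]$, put $V=(XX^\top,\rho Z)$. In a period that starts from $y$, let $\zeta$ be the first time in $[0,\tau]$ at which $|V|\ge\rho^2$, with $\zeta=\infty$ if there is none. We say that the period *exits* if $\zeta\le\tau$. Otherwise $|X|,|Z|<\rho$ throughout the period.

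**Lemma 3.4.** *Let $p,\varepsilon>0$. For each sufficiently small $\rho$, there is $K$ such that, for all sufficiently small $\eta$ and all $\tau$ and $y$,*
$$\begin{aligned}\mathbb E|X(\tau)|^p&\le Ke^{(\Lambda_c(p)+\varepsilon)\tau}|y|^p,\\ \mathbb E\big[|Z(\tau)|^{p/2};\zeta>\tau\big]&\le Ke^{(h(p)+\varepsilon)\tau}|y|^p,\\ \mathbb P(\zeta\le\tau)&\le Ke^{(h(p)+\varepsilon)^+\tau}|y|^p.\end{aligned}$$
*Moreover, $Y(t)\to0$ almost surely on the event that no period exits and $\sum_k|Y_k|^p<\infty$.*

*Proof.* The first estimate follows from (P) and Lemma 3.3(i).

Before $\zeta$, we have $\rho(|f|+|g|)\le K\rho(|X|^2+\rho|Z|)\le K\rho|V|$. Hence $V$ is a $K(\rho+\eta)$-perturbation of the flow $(\Xi,z)\mapsto(\Phi_c\Xi\Phi_c^\top,\Phi_oz)$. This flow has norm $\max\{|\Phi_c|^2,|\Phi_o|\}$, so its moment exponent of order $p/2$ is $h(p)$. Lemma 3.3(i) gives
$$\mathbb E\big[e^{-(h(p)+\varepsilon)\vartheta}|V(\vartheta)|^{p/2}\big]\le K|y|^p$$
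for every stopping time $\vartheta\le\zeta\wedge\tau$. Taking $\vartheta=\zeta\wedge\tau$ proves the other two estimates.

The same inequality shows that $|V|$ reaches a given level $\delta<\rho^2$ during period $k$ with conditional probability at most $K_{\tau,\delta}|Y_k|^p$. The conditional Borel–Cantelli lemma proves the last assertion. ∎

**Lemma 3.5.** *In the setting of Lemma 3.4, let $2\rho\le r$ and $\bar r\in(0,\infty]$. Suppose that for all $|y|\le\bar r$,*
$$\mathbb E\big[|Y(\tau)|^p;\zeta>\tau\big]\le\tfrac12|y|^p,\qquad\mathbb P(\zeta\le\tau)\le M|y|^p.$$
*Then $\pi_r(x)\le2(M+\bar r^{-p})|x|^p$ for all $x$.*

*Proof.* Let $E_k$ be the event that each of the first $k$ periods starts in $\{|y|\le\bar r\}$ and does not exit. By induction, $\mathbb E[|Y_k|^p;E_k]\le2^{-k}|x|^p$. Therefore $\mathbb P(E_k\setminus E_{k+1})\le(M+\bar r^{-p})2^{-k}|x|^p$. On $\bigcap_kE_k$ we have $\sum_k|Y_k|^p<\infty$ almost surely, so there is no failure by Lemma 3.4. ∎

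### 3.3 Lower bounds for the linear flows

In this subsection Assumption 2 holds.

**Lemma 3.6.** *There is $c_0\in(0,1)$ such that, for all $v=(v_1,v_2,v_3)$ and $w=(w_1,w_2,w_3)$ in $\mathbb V$,*
$$\mathbb P\Big(|\langle w,\mathbf\Phi(\tfrac12)v\rangle|\ge c_0\max\big\{|w_1||v_1|,\ |w_3||(v_2,v_3)|\big\}\Big)\ge c_0.$$

**Lemma 3.7.** *(i) There is $c_1>0$ such that, for all $x,z\in\mathbb R^n$,*
$$\mathbb P\big(|\Phi_c(1)x+\Phi_o(1)z|\ge3(|x|+|z|)\big)\ge c_1.$$

*(ii) For $a\in\mathbb R$ and $\varepsilon>0$, there is an integer $L\ge1$ such that, for all $x\in\mathbb R^n$ and $v\in\mathbb S^n\times\mathbb R^n$,*
$$\begin{aligned}\mathbb P\big(|\Phi_c(L)x|\ge e^{(a-\varepsilon)L}|x|\big)&\ge e^{-(\Lambda_c^*(a)+\varepsilon)L},\\ \mathbb P\big(|\Psi(L)v|\ge e^{(a-\varepsilon)L}|v|\big)&\ge e^{-(\Lambda_o^*(a)+\varepsilon)L}.\end{aligned}$$

**Lemma 3.8.** *For each $\lambda<\gamma$, there are $q,l>0$ such that*
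$$\sup_{|v|=1}\mathbb E|\Psi(l)v|^{-q}\le\tfrac12e^{-q\lambda l}.$$

## 4 Conclusions, perspectives and open problems

For nondegenerate systems and long control horizons, we have determined the failure probability and the basin radius of the SMPC scheme on the exponential scale. The cost weights affect the failure rate through $\Lambda_c$. They do not affect the exponent of the radius, which depends on $(A,C)$ alone. Several questions remain.

1. **Degenerate systems.** Assumption 2 excludes, among others, deterministic systems and scalar systems with $D=0$. Our upper bounds cover them. We do not know the weakest condition under which (2.3) is exact.
2. **The critical window.** Theorem 2.2 does not describe the transition at $s=\gamma$. We conjecture that for $\gamma>0$ it is Gaussian in $\log|x|$, on the scale $\sqrt\tau$.
3. **Other controllers.** Our lower bounds concern a linear plant model with fixed weights. Weights that depend on $\tau$, higher-order models, and models learned from the samples require a separate analysis.

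## 5 Appendix

### 5.1 Proofs of the main results

#### 5.1.1 The upper bound (Theorem 2.1(i))

**Step 1: a crude estimate.** Apply Lemma 3.4 with $p=2$ and $p=4$. For large $\tau$,
$$\mathbb E\big[|Y(\tau)|^2;\zeta>\tau\big]\le\tfrac14|y|^2+e^{K\tau}|y|^4,\qquad\mathbb P(\zeta\le\tau)\le e^{K\tau}|y|^2.$$
Lemma 3.5 with $\bar r=e^{-K\tau}$ yields $\kappa>0$ such that, for large $\tau$ and all $y$,
$$\pi_r(y)\le(e^{\kappa\tau}|y|)^2. \tag{5.1}$$

We may assume $J(s)>0$. Fix $0<\mu<J(s)$. By lower semicontinuity, choose $\delta\in(0,s)$ with $J(s-\delta)>\mu$. Then choose $\nu\ge1$ with $2^{-\nu}(\kappa+\mu)\le\delta$.

**Step 2: coding the periods.** Take $\rho\le r/2$. Label a period $\mathsf e$ if it exits. Otherwise, label it $\mathsf c$ if $|X|\ge|Z|$ at its end, and $\mathsf o$ if not. Given $\varepsilon>0$ and finitely many exponents $p$, Lemma 3.4 shows that, for small $\rho$ and then large $\tau$,
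$$\begin{aligned}\mathbb E\big[|Y(\tau)|^p;\mathsf c\big]&\le e^{(\Lambda_c(p)+\varepsilon)\tau}|y|^p,\\ \mathbb E\big[|Y(\tau)|^{p/2};\mathsf o\big]+\mathbb P(\mathsf e)&\le e^{(H(p)+\varepsilon)\tau}|y|^p.\end{aligned} \tag{5.2}$$

Read the labels until the first $\mathsf e$ or the $\nu$-th $\mathsf o$, whichever comes first. If the reading never stops, all labels are eventually $\mathsf c$. By (5.2) with $p=2$ and $\varepsilon<-\Lambda_c(2)$, we then have $\sum_k|Y_k|^2<\infty$ almost surely, and there is no failure.

If the reading stops at an $\mathsf o$ with $|Y|\le e^{-(\kappa+\mu)\tau}$, then (5.1) bounds the conditional probability of failure by $e^{-2\mu\tau}$.

For a finite word $w$, let $E_w$ be the event that the reading produces $w$ and that, if $w$ ends in $\mathsf o$, we have $|Y|>e^{-(\kappa+\mu)\tau}$ at its end. We have shown that
$$\pi_r(x)\le e^{-2\mu\tau}+\sum_w\mathbb P(E_w).$$

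Let $j_i$ count the letters $\mathsf c$ of $w$ that are preceded by exactly $i$ letters $\mathsf o$. Apply (5.2) to each letter, with exponent $2^{-i}p$ if $i$ letters $\mathsf o$ precede it. If $w$ ends in $\mathsf o$, apply Markov's inequality of order $2^{-\nu}p$ at the end; this costs a factor of at most $e^{\delta p\tau}$. Since $H\ge0$ and $|x|\le e^{-s\tau}$, we obtain
$$\mathbb P(E_w)\le\exp\Big(-\tau\Big[p(s-\delta)-\sum_{i<\nu}j_i\Lambda_c(2^{-i}p)-S(p)-\varepsilon|w|\Big]\Big), \tag{5.3}$$
where $|w|$ is the length of $w$.

**Step 3: summation.** Put $j=\sum_ij_i$ and $c=-2^{-\nu-1}\Lambda_c(2)>0$, and require $\varepsilon\le c$. We have $|w|\le j+\nu$. By (3.3), the bracket in (5.3) at $p=2$ is at least $cj-c\nu-S(2)$.

There are at most $3^{j+\nu+1}$ words with a given $j$. Fix $j_*$ with $cj_*\ge c\nu+S(2)+\mu$. For large $\tau$, the words with $j>j_*$ contribute at most $e^{-\mu\tau}$ in total.

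The remaining words form a finite set that does not depend on $\varepsilon$ or $\rho$. For each of them, Lemma 3.1 and $J(s-\delta)>\mu$ give an exponent $p$ for which the bracket exceeds $\mu$ when $\varepsilon$ is small. Only finitely many exponents have been used, so we can now fix $\varepsilon$ and then $\rho$. Thus $\pi_r(x)\le Ke^{-\mu\tau}$ for large $\tau$. Let $\mu\uparrow J(s)$. ∎

#### 5.1.2 The lower bound (Theorem 2.1(ii))

By part (i), it suffices to bound from below the probability that $|Y|$ reaches some fixed $r_0$.

**Step 1: four moves.** Consider an interval of bounded length inside a period, and condition on the past at its left endpoint. In this step, $N,X,U$ denote initial values and primes denote terminal values.

Stop the system when $|X|+|Z|$ reaches $\sqrt N$, and let $N+\eta\to0$. By (P) and Lemma 3.3(ii), the probability of stopping tends to zero. Also, each of $X$, $(X,Z)$ and $U$ differs from its linear flow by $o(1)$ times its own initial norm, in probability. These limits are uniform in the initial state and in the position of the interval.

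Together with Lemma 3.7, this gives the following *moves*. A move *succeeds* if the solution exists on its interval, $N'\le\sqrt N$, and the stated inequality holds.

There are $r_1,c_2\in(0,1)$, depending only on the system and the weights, such that for $0<N\le r_1$ and small $\eta$ the first two moves succeed with probability at least $c_2$.

- A *waiting move* has any prescribed length in $[0,1)$ and requires $|X'|\ge c_2|X|$. Here we use that $\sup_{t\le1}|\Phi_c(t)^{-1}|$ is almost surely finite.
- A *doubling move* has length $1$ and requires $|Y'|\ge2N$.

Given $a$ and $\varepsilon$, take $L$ from Lemma 3.7(ii) applied with $\varepsilon/2$. The next two moves have length $L$, and their bounds hold when $N$ and $\eta$ are small enough, depending on $a$ and $\varepsilon$.

- A *closed-loop move of rate $a$* requires $|X'|\ge e^{(a-\varepsilon)L}|X|$. It succeeds with probability at least $e^{-(\Lambda_c^*(a)+\varepsilon)L}$.
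- An *open-loop move of rate $a$* requires $|U'|\ge e^{(a-\varepsilon)L}|U|$. It succeeds with probability at least $e^{-(\Lambda_o^*(a)+\varepsilon)L}$.

Set $r_0=2r_1^2$.

**Step 2: the plan.** Fix $\delta>0$ and take the numbers of Lemma 3.2. Let $\varepsilon$ be so small that the left side of (3.4) exceeds $s+(j+2)\varepsilon$. Choose $\rho\le r_1^2$ so that the bounds for all moves of rates $a,a_k,a_k'$ hold when $N\le\rho$. Put $\tau'=\lfloor\tau\rfloor-1$.

Each of the first $j+\nu+1$ periods begins with a waiting move of length $\tau-\lfloor\tau\rfloor$ and continues as follows.

- In each of the first $j$ periods, make as many closed-loop moves of rate $a$ as fit into time $\tau'$.
- In period $j+k$, for $0\le k\le\nu$, make as many closed-loop moves of rate $a_k$ as fit into time $\alpha_k\tau'$. Then make as many open-loop moves of rate $a_k'$ as fit into time $\alpha_k'\tau'$.

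Fill the rest of each period with doubling moves, except that the last period receives just one. Each period has at least one doubling move, and their number is bounded independently of $\tau$.

We *interrupt* the plan if $N>\rho$ at the start of a move, after any reset. Let $E$ be the event that all moves made before the interruption succeed, or that all moves succeed if there is no interruption. Successive conditioning and (3.5) give
$$\mathbb P(E)\ge\exp\big(-\tau[J(s)+\delta+(j+\nu+1)\varepsilon]-O(1)\big). \tag{5.4}$$

We claim that for large $\tau$ the plan is interrupted on $E$. Suppose it is not. Write $\ell_k=\log|Y_k|$ for $k\le j+\nu$, and let $\ell_{j+\nu+1}$ be the value of $\log|Y|$ at the end of the plan. The first $j$ periods give
$$\ell_j\ge\tau\big(-s+j(a-\varepsilon)\big)-O(1).$$
In period $j+k$, we have $|U|\ge|X|^2$ when the open-loop moves begin, and $N\ge|U|$ when they end. The doubling moves then make $|Y|$ at least as large as this value of $N$. Hence
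$$\ell_{j+k+1}\ge2\ell_{j+k}+\tau\big(2\alpha_ka_k+\alpha_k'a_k'-2\varepsilon\big)-O(1).$$
Multiply by $2^{-k-1}$ and sum over $k$. By (3.4) and the choice of $\varepsilon$, we get $\ell_{j+\nu+1}>0$ for large $\tau$. But the last move ends with $|Y|\le\sqrt\rho<1$. This contradiction proves the claim.

**Step 3: reaching a fixed radius.** For large $\tau$ we have $|x|\le\rho$. So on $E$ the interruption follows a successful move, and at that time $\rho<N\le\sqrt\rho\le r_1$.

From then on, make only doubling moves, as long as $N\le r_1$. A successful doubling move at least doubles $N$, even if a reset follows, because the new value of $N$ is at least $|Y'|$. Thus at most $1+\log_2(r_1/\rho)$ successes are needed. For large $\tau$, none of these moves straddles a sampling instant, since the interruption occurs at a sampling instant or an integer time before one. They all succeed with conditional probability bounded below independently of $\tau$.

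The last of them satisfies $r_1<N'\le\sqrt N$, and hence $|Y'|\ge2N>r_0$. Combine this with (5.4), and let $\varepsilon\to0$ and then $\delta\to0$. ∎

#### 5.1.3 The basin of attraction (Theorem 2.2)

(i) We have $H'(0+)=\gamma^+/2$, and so $S'(0+)=\gamma^+$. If $0<s\le\gamma$, convexity gives $J_0(s)=0$. If $s>\gamma^+$, choose $p\in(0,2]$ with $ps>S(p)$. By (3.3), $J(s)\ge ps-S(p)>0$.

(ii) Let $0<s<\gamma$. Combine (P), Lemma 3.8, Lemma 3.3(i) with exponent $-q$, and Markov's inequality. For each $\lambda\in(0,\gamma)$ we obtain $q>0$ and $\varrho(\lambda)\in(0,1)$ with the following property. For small $\eta$ and any subinterval $[t_0,t_1]$ of a period, conditionally on the past at $t_0$,
$$\mathbb P\Big(N<\varrho(\lambda)\text{ on }[t_0,t_1],\ \ |U(t_1)|<\tau^{-1}e^{\lambda(t_1-t_0)}|U(t_0)|\Big)\le K\tau^{-q}. \tag{5.5}$$
By the strong Markov property, $t_0$ may be a stopping time.

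Put $r_2=\varrho(\gamma/2)$ and let $r\le r_2/4$. Fix $\lambda\in(s,\gamma)$, put $\rho=\varrho(\lambda)$, and choose an integer $\nu>2s/(\lambda-s)$. Write $X_k^-,U_k^-$ for the values at the end of period $k$. Outside an event of probability $o(1)$, uniformly in $x$, the following statements hold in every period $k\le\nu$ on which the solution exists.

- (a) $|X_k^-|\le\tau^{-2}|Y_k|$.
- (b) If $N<\rho$ throughout the period, then $|U_k^-|\ge\tau^{-1}e^{\lambda\tau}|Y_k|^2$.
- (c) If $N<r_2$ throughout the period, then $|U_k^-|\ge\tau^{-1}e^{\gamma\tau/2}|Y_k|^2$.
- (d) If $N<r_2$ throughout the period and $N\ge\rho$ at some time in it, then $|U_k^-|\ge\rho^2/(4\tau)$.

Statement (a) follows from Lemma 3.4 with $p=2$. The others follow from (5.5). For (d), take $t_0$ to be the first time at which $N\ge\rho$, and note that $|U(t_0)|\ge\rho^2/4$.

Suppose that (a)–(d) hold, that $|x|\ge e^{-s\tau}$, and that there is no failure. Then $N\le3r<r_2$ at all times, and
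$$|Y_{k+1}|\ge|U_k^-|-2|X_k^-|\ge|U_k^-|-2\tau^{-2}|Y_k|.$$
If $N<\rho$ during the first $\nu$ periods, then (b) and induction give $|Y_{k+1}|\ge e^{(\lambda-s)\tau/2}|Y_k|$ for $k<\nu$ and large $\tau$. This implies $|Y_\nu|>1$, which is impossible.

Hence (d) applies in some period $k<\nu$, and gives $|Y_{k+1}|\ge\rho^2/(8\tau)$. Then (c) gives $|U_{k+1}^-|>1$ for large $\tau$, which is again impossible. This proves (2.4).

Finally, part (i) and Theorem 2.1(i) show that the lower limit in (2.5) is at least $-\gamma^+$. The upper limit is at most $-\gamma^+$, by (2.4) if $\gamma>0$ and by $\mathfrak r_\tau\le r$ otherwise. ∎

#### 5.1.4 Uniform stability (Theorem 2.3)

Since $\gamma<0$, we have $h'(0+)<0$. By convexity, $p_*>0$ and $h<0$ on $(0,p_*)$.

Fix $p$ in this interval and $0<\varepsilon<-h(p)$. In a period without exit, $|Y|^p\le2^p(|X|^p+|Z|^{p/2})$. By Lemma 3.4,
$$\mathbb E\big[|Y(\tau)|^p;\zeta>\tau\big]\le Ke^{(h(p)+\varepsilon)\tau}|y|^p,\qquad\mathbb P(\zeta\le\tau)\le K|y|^p.$$
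For large $\tau$, Lemma 3.5 with $\bar r=\infty$ proves (2.6).

Under Assumption 2, (3.2) shows that $p_*<\infty$. Convexity gives $d:=h'(p_*+)>0$ and $S(p)\ge H(p)\ge d(p-p_*)^+$. Hence $J(d)\le J_0(d)\le p_*d$. By Theorem 2.1(ii), $\pi_r(x)\ge|x|^{p_*+o(1)}$ when $|x|=e^{-d\tau}$. This contradicts (2.6) for any $p>p_*$. ∎

### 5.2 Proofs of the preliminaries

#### 5.2.1 Proof of Lemma 3.1

We use [14, Theorem 16.4]: if the relative interiors of the domains of finitely many proper convex functions intersect, then the conjugate of their sum is the infimal convolution of their conjugates. Extend our functions by $+\infty$ to $p<0$. The supremum in the lemma then equals the infimum of
$$S^*(s_0)+\sum_{l\ge1}\Lambda_c^*(2^{i_l}s_l)\qquad\text{over }s_0+\sum_{l\ge1}s_l=s,$$
where the list $(i_l)$ contains each $i$ exactly $j_i$ times.

Given such a decomposition, let $j$ be the number of $l\ge1$ with $s_l>0$. Since $\Lambda_c^*$ is nonnegative and nondecreasing, the displayed quantity is at least
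$$S^*(s_0)+\sum_{l\ge1:\,s_l>0}\Lambda_c^*(s_l)\ge ps-S(p)-j\Lambda_c(p)$$
for every $p\ge0$. It is therefore at least $J_j(s)\ge J(s)$. ∎

#### 5.2.2 Proof of Lemma 3.2

By (3.2) and its closed-loop analogue, $\Lambda_o$, $\Lambda_c$ and $\Gamma_j=j\Lambda_c+S$ grow superlinearly. Their conjugates are thus finite and continuous.

Choose $j$ with $J_j(s)=J(s)$. The function $J_j=\Gamma_j^*$ vanishes on $(-\infty,\Gamma_j'(0+)]$. So there is $s'>\max\{s,\Gamma_j'(0+)\}$ with $J_j(s')\le J(s)+\delta$. The supremum defining $J_j(s')$ is attained at some $p>0$, and $s'\in\partial\Gamma_j(p)$.

Put $p_k=2^{-k}p$. Termwise differentiation gives
$$s'=ja+\sum_{k\ge0}2^{-k}t_k,\qquad a\in\partial\Lambda_c(p),\quad t_k\in\partial H(p_k).$$
The subdifferential of a maximum of finitely many convex functions is the convex hull of the subdifferentials of those that attain it. Hence
$$t_k=\alpha_ka_k+\tfrac12\alpha_k'a_k',\qquad a_k\in\partial\Lambda_c(p_k),\quad a_k'\in\partial\Lambda_o(p_k/2).$$
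The weights $\alpha_k$, $\alpha_k'$ and $1-\alpha_k-\alpha_k'$ are nonnegative. They can be positive only if $H(p_k)$ equals $\Lambda_c(p_k)$, $\Lambda_o(p_k/2)$ and $0$, respectively. Consequently,
$$\alpha_k\Lambda_c^*(a_k)+\alpha_k'\Lambda_o^*(a_k')=p_kt_k-H(p_k).$$
Summed over all $k\ge0$, the left sides of (3.4) and (3.5) are therefore $s'$ and $ps'-\Gamma_j(p)=J_j(s')$.

If $\alpha_k+\alpha_k'<1$ for some $k$, let $\nu$ be the first such index. Then $H$ vanishes on $[0,p_\nu]$, so $t_k=0$ for $k>\nu$, and (3.4) holds. Otherwise, take $\nu$ large enough for (3.4). In both cases truncation removes only nonnegative terms from (3.5). ∎

#### 5.2.3 Proof of Lemma 3.3

For (i) we use the classical Lyapunov function of Khasminskii [9],
$$\varphi(v)=\int_0^le^{-\lambda t}\,\mathbb E|\Phi(t)v|^p\,dt.$$
All moments of $\Phi$ and $\Phi^{-1}$ are bounded on $[0,l]$. Hence $\varphi$ is positive and $C^2$ away from zero, and homogeneous of degree $p$. If $\mathcal L$ is the generator of the linear SDE, then
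$$\mathcal L\varphi(v)-\lambda\varphi(v)=e^{-\lambda l}\,\mathbb E|\Phi(l)v|^p-|v|^p\le-\tfrac12|v|^p.$$
The process $V$ does not reach zero, because $\log|V|$ has bounded Itô coefficients. By homogeneity, the perturbation changes the drift of $\varphi(V)$ by at most $K\delta|V|^p$. For small $\delta$, the process $e^{-\lambda t}\varphi(V(t))$ stopped at $\vartheta$ is thus a nonnegative local supermartingale. Since $\varphi$ is comparable to $|\cdot|^p$, (i) follows.

For (ii), Doob's and Grönwall's inequalities give $\mathbb E\sup_{t\le L\wedge\vartheta}|V(t)|^2\le K_L|v|^2$. Apply them again to $V-\Phi v$, which starts at zero and solves the linear SDE with forcing terms bounded by $\delta|V|$. ∎

#### 5.2.4 Proof of Lemma 3.6

Let $\ell$ be a linear functional on $\mathfrak T$, and put $\mathbf C(t)=e^{-t\mathbf A}\mathbf Ce^{t\mathbf A}$. Picard iteration gives the Wiener chaos expansion of $\ell(\mathbf\Phi(\frac12))$. Its kernel of order $k\ge0$ is
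$$\ell\big(e^{\mathbf A/2}\,\mathbf C(t_k)\cdots\mathbf C(t_1)\big),\qquad0<t_1<\dots<t_k<\tfrac12.$$
Suppose that $\ell(\mathbf\Phi(\frac12))=0$ almost surely. Then every kernel vanishes on its simplex, and by analyticity on all of $\mathbb R^k$. The derivatives of $\mathbf C(t)$ at zero are, up to sign, the commutators in Assumption 2. Differentiating the kernels at the origin therefore shows that $\ell$ vanishes on $e^{\mathbf A/2}\mathfrak T=\mathfrak T$.

Thus the $L^2$ and $L^4$ norms of $\ell(\mathbf\Phi(\frac12))$ are norms on the finite-dimensional dual of $\mathfrak T$. Both are equivalent to the dual norm $\|\ell\|$. The Paley–Zygmund inequality gives $c_0$ such that
$$\mathbb P\big(|\ell(\mathbf\Phi(\tfrac12))|\ge c_0\|\ell\|\big)\ge c_0\qquad\text{for all }\ell.$$
Take $\ell(M)=\langle w,Mv\rangle$. Testing on rank-one elements of $\mathfrak T$ supported in the first or third block row gives $\|\ell\|\ge\max\{|w_1||v_1|,|w_3||(v_2,v_3)|\}$. ∎

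#### 5.2.5 Proof of Lemma 3.7

We compare the growth of a given vector with the norm of the flow. This is a familiar use of irreducibility for random matrix products [4]; here Lemma 3.6 takes the place of irreducibility.

For an integer $l\ge1$, write $\mathbf\Phi(l)=\widetilde{\mathbf\Phi}\,\mathbf\Phi(\frac12)$. The factor $\widetilde{\mathbf\Phi}$ is independent of $\mathbf\Phi(\frac12)$ and has the law of $\mathbf\Phi(l-\frac12)$. Denote its first and third diagonal blocks by $\widetilde\Phi_c$ and $\widetilde\Phi_o$. Conditionally on $\widetilde{\mathbf\Phi}$, each of the following inequalities has probability at least $c_0$:
$$|\Phi_c(l)x+\Phi_o(l)z|\ge c_0|\widetilde\Phi_c||x|,\qquad|\Phi_c(l)x+\Phi_o(l)z|\ge c_0|\widetilde\Phi_o||z|, \tag{5.6}$$
$$|\Psi(l)v|\ge c_0|\widetilde\Phi_o||v|. \tag{5.7}$$
For (5.6), apply Lemma 3.6 to $(x,0,z)$ and $w=\widetilde{\mathbf\Phi}^\top(e,0,e)$, where $e$ is a unit vector at which $\widetilde\Phi_c^\top$ or $\widetilde\Phi_o^\top$ attains its norm. For (5.7), apply it to $(0,v)$ and $w=\widetilde{\mathbf\Phi}^\top(0,0,e)$, with the second choice of $e$.

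Take $l=1$. Since the traces of $\mathcal C$ and $C$ are nonzero, $\det\widetilde\Phi_c$ and $\det\widetilde\Phi_o$ are nondegenerate lognormal variables. So each of $|\widetilde\Phi_c|$ and $|\widetilde\Phi_o|$ exceeds $6/c_0$ with positive probability. Using (5.6) for the larger of $|x|$ and $|z|$ proves (i).

For (ii), we use Cramér's theorem in the form given in [6]. For i.i.d. real variables $\xi_i$ and every $\theta\in\mathbb R$,
$$\lim_{k\to\infty}\frac1k\log\mathbb P(\xi_1+\dots+\xi_k\ge k\theta)=-\sup_{p\ge0}\big[p\theta-\log\mathbb Ee^{p\xi_1}\big].$$

Choose $l$ with $|\log c_0|+|a|\le\varepsilon l/2$, and let $L=kl$. Split each of the $k$ intervals of length $l$ as above, and let $\xi_i$ be the value of $\log|\widetilde\Phi_o|$ on the $i$-th one. Condition on all $k$ factors $\widetilde{\mathbf\Phi}$ and apply (5.7) successively. With conditional probability at least $c_0^k$,
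$$|\Psi(L)v|\ge c_0^k\,e^{\xi_1+\dots+\xi_k}|v|.$$
By (3.1), $\log\mathbb Ee^{p\xi_1}\ge(l-\frac12)\Lambda_o(p)$. Hence, for large $k$,
$$\mathbb P\big(\xi_1+\dots+\xi_k\ge k(l-\tfrac12)a\big)\ge e^{-(\Lambda_o^*(a)+\varepsilon/2)L}.$$
The choice of $l$ now gives the estimate for $\Psi$. The estimate for $\Phi_c$ follows in the same way from the first inequality in (5.6) with $z=0$. ∎

#### 5.2.6 Proof of Lemma 3.8

We use the Furstenberg–Kifer theorem [7]. Let $M_i$ be i.i.d. invertible matrices with $\log^+|M_1^{\pm1}|$ integrable. Then there are deterministic, almost surely invariant subspaces $E_0\supsetneq\dots\supsetneq E_d\supsetneq E_{d+1}=\{0\}$, with $E_0$ the whole space, and numbers $\chi_0>\dots>\chi_d$, such that for each $v\in E_i\setminus E_{i+1}$,
$$k^{-1}\log|M_k\cdots M_1v|\to\chi_i\quad\text{almost surely.}$$

Apply this to the increments of $\Psi$ over intervals of length $\frac12$. By Lemma 3.6, a vector orthogonal to a nonzero invariant subspace has zero last component. Hence $E_d$ contains $\{0\}\times\mathbb R^n$, on which $\Psi$ acts as $\Phi_o$. It follows that $\chi_d=\gamma/2$. So $\lim_kk^{-1}\log|\Psi(k)v|\ge\gamma$ almost surely, for every $v\ne0$. This sequence is bounded in $L^2$, so it also converges in $L^1$.

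Fix $\lambda'\in(\lambda,\gamma)$. For each unit vector $v$, there is thus an integer $k\ge1$ with $\mathbb E\log|\Psi(k)v|>\lambda'k$. Differentiating at $q=0$ shows that, for some $q>0$,
$$\mathbb E\big(e^{-\lambda'k}|\Psi(k)v|\big)^{-q}<1. \tag{5.8}$$
This inequality persists in a neighborhood of $v$. By Jensen's inequality, it also persists when $q$ is decreased. By compactness, there are $q>0$ and $\bar k$ such that every unit vector satisfies (5.8) for some $1\le k\le\bar k$.

Let $\mu_k$ be the supremum over $|v|=1$ of the left side of (5.8). The Markov property gives $\mu_k\le\max_{1\le i\le\bar k}\mu_{k-i}$ for $k\ge\bar k$. Hence $(\mu_k)$ is bounded. Since $\lambda'>\lambda$, any large integer $l$ has the required property. ∎

#### 5.2.7 Proof of Proposition 2.1

We may complexify, since this preserves the dimension of the generated algebra. Let $(e_i)$ and $(e_i')$ be eigenbases of $\mathcal C$ and $C$. Use the basis of $\mathbb V$ formed by the $e_i$, the symmetric products $e_ie_k$, and the $e_i'$.

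In this basis $\mathbf C$ is diagonal with distinct entries. The generated algebra therefore contains all diagonal matrices. Multiplying $[\mathbf A,\mathbf C]$ by these on both sides produces every off-diagonal matrix unit at which $\mathbf A$ has a nonzero entry. This gives all matrix units of the first and third diagonal blocks.

In the second block, the entry of $\mathbf A$ from $e_ie_k$ to $e_le_k$, for $l\ne i$, is $\mathcal A_{li}$ or $2\mathcal A_{li}$. Products of the corresponding units give the whole block. Finally, one nonzero entry of $F_b$, multiplied by elements of the diagonal blocks, gives the whole off-diagonal block. The algebra is thus $\mathfrak T$.

In general, generation can be tested on a fixed finite list of products of commutators. So Assumption 2 fails exactly when one of the two traces vanishes or all maximal minors of a polynomial matrix vanish. This set is algebraic. To see that it is proper, take a controllable pair $(C,D)$ with $d_i=-i$, and choose the gain by pole placement so that $c_i=3^i$. Take $B=0$, $F_\sigma=0$, $F_b\ne0$, and $A$ outside a finite union of proper subspaces. The criterion just proved applies.

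It remains to give examples in which the gain is the Riccati gain. Let $m=n$, let $\mathbf 1$ be the vector of ones, and set
$$\mathcal C=\operatorname{diag}(3^i),\quad C=\operatorname{diag}(-i),\quad D=C-\mathcal C,\quad B=I-\mathcal CD,$$
$$\mathcal A=\mathbf 1\mathbf 1^\top-\kappa I,\quad A=\mathcal A+B,\quad R=I,\quad Q=-(2\mathcal A+\mathcal C^2+I).$$
For large $\kappa$, $Q$ is positive definite and the gain $-I$ is mean-square stabilizing. Substitution gives $P_\infty=I$ and $\Theta_\infty=-I$. With $b=AY+Bu+|Y|^2\mathbf 1$ and $\sigma=CY+Du$, the criterion applies again. ∎
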